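# A short proof of ergodicity for adaptive indicator model selection on a compact support

Claude

*Autonomous unpublished manuscript*

**Keywords:** Indicator model selection; Adaptive Markov chain Monte Carlo; Convergence; Null model; Total variation

## Abstract

Indicator model selection (IMS) uses pseudo-priors to sample the posterior distribution in Bayesian variable selection. Araki, Ikeda and Akaho (2015) introduced an adaptive IMS. For a continuous positive posterior density on a compact support, continuous positive proposals and parameters kept in bounded sets, they derived its ergodicity from a general theorem based on drift and minorization conditions. In this paper, we give a short self-contained proof. Each iteration reaches the null model with a probability bounded away from zero, and there the sampler forgets its state. This gives a one-step recursion for the total variation error. No drift function, coupling or general theorem on adaptive algorithms is used, and the proposals need not be positive. Like the original proof, ours needs the regularity conditions to hold up to the boundary of the parameter sets, which is automatic when these sets are closed. We show by an example that the theorem is false without this requirement.

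## 1. Introduction

Bayesian variable selection describes the uncertainty about which covariates belong to a model by a posterior distribution, which is usually explored by Markov chain Monte Carlo (MCMC) methods. Indicator model selection (IMS; Dellaportas, Forster, & Ntzoufras, 2002; Kuo & Mallick, 1998) is a family of such methods. It keeps the dimension fixed by giving each excluded coefficient a pseudo-prior.

The pseudo-priors and the proposal distribution are hard to tune in advance, so Araki, Ikeda, and Akaho (2015) proposed to learn them during the run. Their main theorem states that the resulting adaptive IMS is ergodic when the posterior has compact support and the parameters stay in bounded sets. Their proof rewrites the algorithm as an auxiliary variable method and bounds the whole transition kernel from below, with a case distinction on the Metropolis ratio. It then constructs a drift function and applies Theorem 2 of Araki and Ikeda (2013).

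Other general theorems are available. Roberts and Rosenthal (2007) introduced the diminishing adaptation condition and coupled the adaptive chain to a chain with a frozen parameter. Fort, Moulines, and Priouret (2011) allowed the invariant distribution to depend on the parameter, and Pompe, Holmes, and Łatuszyński (2020) treated augmented targets with a fixed marginal. Chotard (2026) gave conditions in terms of continuity and tightness, and Laitinen and Vihola (2024) gave an accessible martingale treatment of ergodic averages. However, a proof along these lines imports a general theorem and must still establish the mixing of the IMS kernel.

We show that the structure of the IMS allows a direct argument. When all indicators are zero, every coefficient is redrawn from its pseudo-prior and there is no Metropolis step. Hence each iteration contracts the total variation distance, whatever the proposal is, and ergodicity follows from a scalar recursion. We prove the theorem in this way, under the original conditions understood up to the boundary of the parameter sets and without positivity of the proposal. We also show that the boundary requirement, which the original proof uses tacitly, cannot be omitted.

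The tools are classical. The contraction is Doeblin's argument (Meyn & Tweedie, 2009, Chapter 16), and regeneration at an atom is familiar in MCMC (Brockwell & Kadane, 2005; Mykland, Tierney, & Yu, 1995). Freezing the parameter is the idea of Roberts and Rosenthal (2007), and our two error terms correspond to Assumption A2 of Fort et al. (2011). The recursion is the usual one in the perturbation theory of Markov chains (Mitrophanov, 2005; Rudolf & Schweizer, 2018). The lower bound for the sweep over the indicators already appears in Araki et al. (2015). Our observation is that this bound, applied to the null model alone, gives all the mixing that the theorem needs.

Sections 2 and 3 recall the IMS and its adaptive version. Section 4 states the convergence theorem, Section 5 examines parameter sets that are not closed, and Section 6 concludes. The proofs are in the appendices.

## 2. Indicator model selection

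Let $f(D|\theta)$ be the likelihood of the data $D$, where $\theta\in\Theta\subseteq\mathbb R^p$. The IMS writes $\theta_j=\gamma_j\beta_j$ with $\beta\in\Theta$ and $\gamma\in\Gamma=\{0,1\}^p$. We call $\beta_j$ included if $\gamma_j=1$ and excluded otherwise, and we call $\gamma=\mathbf 0$ the null model.

Let $w_j$ be the prior of $\gamma_j$, let $f_j$ be the prior of an included coefficient, and let $f_{\lambda_j}$ be the pseudo-prior with mean and variance $\lambda_j$. The joint posterior $\pi_\lambda$ of $x=(\beta,\gamma)$ has density

$$
g_\lambda(\beta,\gamma)=\frac1Z\, f(D|\theta)\prod_{j=1}^p w_j(\gamma_j)\bigl\{\gamma_j f_j(\beta_j)+(1-\gamma_j)f_{\lambda_j}(\beta_j)\bigr\}. \tag{1}
$$

An excluded coefficient appears only in its pseudo-prior, which integrates to one. Therefore $Z$ does not depend on $\lambda$, and under every $\pi_\lambda$ the pair $(\theta,\gamma)$ has the same distribution. This is the target posterior $F(\cdot|D)$.

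The parameter of the sampler is $\Phi=(\mu,\Sigma,c)$, and $\lambda_j=(\mu_j,\Sigma_{jj})$. One iteration has three steps.

1. For $j=1,\dots,p$ in turn, draw $\gamma_j$ from its full conditional distribution under $\pi_\lambda$.
2. Redraw the excluded coefficients independently from their pseudo-priors.
3. If $\gamma\ne\mathbf 0$, update the vector $b$ of included coefficients by a Metropolis step. The proposal has a symmetric density $q^\gamma_{\Sigma,c}(b,b')$, whose covariance is $c$ times the corresponding submatrix of $\Sigma$.

The acceptance probability $\kappa_\gamma(b,b')$ in Step 3 does not depend on $\Phi$, because the pseudo-priors cancel in the Metropolis ratio. We write $P_\Phi$ for the kernel of one iteration. Each step is a Gibbs or Metropolis update for $\pi_\lambda$, so $\pi_\lambda P_\Phi=\pi_\lambda$.

## 3. Adaptive indicator model selection

The adaptive IMS draws $X^{(n+1)}=(\beta^{(n+1)},\gamma^{(n+1)})$ from $P_{\Phi^{(n)}}(X^{(n)},\cdot)$. With $e_j^{(n)}=\beta_j^{(n+1)}-\mu_j^{(n)}$, it then performs the updates

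$$
\begin{aligned}
\mu_j^{(n+1)}&\leftarrow\mu_j^{(n)}+\gamma_j^{(n+1)}h(a_j^{(n)})\,e_j^{(n)},\\
\Sigma_{ij}^{(n+1)}&\leftarrow\Sigma_{ij}^{(n)}+\gamma_i^{(n+1)}\gamma_j^{(n+1)}u(a_i^{(n)},a_j^{(n)})\bigl(e_i^{(n)}e_j^{(n)}-\Sigma_{ij}^{(n)}\bigr),\\
c^{(n+1)}&\leftarrow c^{(n)}+s(n)\bigl(ER^{(n+1)}-\alpha\bigr),\\
a_j^{(n+1)}&\leftarrow a_j^{(n)}+\gamma_j^{(n+1)},\qquad a_j^{(0)}=1.
\end{aligned}\tag{2}
$$

Here $ER^{(n+1)}\in\{0,1\}$ indicates whether a proposal was accepted, and $\alpha\in(0,1)$. The learning coefficients $h$, $u$ and $s$ tend to zero when all their arguments tend to infinity.

The parameter space is $\Omega=\mathcal U\times\Xi\times\mathcal C$. The sets $\mathcal U\subset\mathbb R^p$ and $\mathcal C\subset\mathbb R_+$ are bounded, and $\Xi=\{\Sigma:\varsigma I_p\le\Sigma\le\varsigma'I_p\}$ with $\varsigma>0$. Thus $\lambda$ lies in $\Lambda=\mathcal U\times[\varsigma,\varsigma']^p$.

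The original description leaves two details open, and we allow a range of choices for each.

- **Keeping the parameter in $\Omega$.** The original theorem presupposes $\Phi^{(n)}\in\Omega$. If Eq. (2) would leave $\Omega$, we allow any measurable correction into $\Omega$ that at most doubles the Euclidean length of the step. Examples are nearest-point projection onto a closed $\Omega$, and discarding an inadmissible update of $\mu$, $\Sigma$ or $c$.
- **Starting outside the support.** Outside the support of $\pi_\lambda$, the conditional probabilities in Step 1 are $0/0$. We allow any rule under which the chain reaches the support almost surely. For example, setting $\gamma_j=0$ in this case takes it there in one iteration. The drift inequality of the original proof requires entry in one iteration.

## 4. Convergence theorem

Ergodicity means that, from every initial state and parameter, the distribution of $(\theta^{(n)},\gamma^{(n)})$ converges to $F(\cdot|D)$ in total variation (Appendix A). Below, a bar denotes closure, and a property holds on a closure if the function has an extension with that property.

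**Theorem 1.** *The adaptive IMS of Section 3 is ergodic under the following two conditions.*

**(s1)** *There is a compact set $S\subseteq\Theta$ such that $g_\lambda$ vanishes outside $S\times\Gamma$ for all $\lambda\in\Lambda$. For each $\gamma$, the function $(\lambda,\beta)\mapsto g_\lambda(\beta,\gamma)$ is continuous and positive on $\bar\Lambda\times S$.*

**(s2)** *For each $\gamma\neq\mathbf 0$, the function $(b,b',\Sigma,c)\mapsto q^\gamma_{\Sigma,c}(b,b')$ is continuous on $S_\gamma^2\times\Xi\times\bar{\mathcal C}$, where $S_\gamma$ is the projection of $S$ onto the included coordinates.*

**Proof.** See Appendix B. □

This is Theorem 1 of Araki et al. (2015), with two changes in the statement. First, the proposal need not be positive, and its values outside the support are unrestricted.

Second, the closures are explicit, which changes nothing when $\mathcal U$ and $\mathcal C$ are closed. The printed statement calls these sets only bounded. However, its proof asserts that $g_\lambda$ is bounded above and away from zero uniformly in $\lambda$, and that vanishing parameter steps give diminishing adaptation of the kernels. These assertions do not follow from continuity and positivity on sets that are not closed. They are also the only uniform estimates that our argument needs, so it covers every case in which the original argument is valid.

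## 5. Parameter sets that are not closed

The next proposition shows that the printed statement cannot be taken literally. It also shows that a failure requires the parameter to escape from the compact subsets of $\Omega$. It is not needed for Theorem 1.

**Proposition 2.** *Suppose that (s1) and (s2) hold only with $\Lambda$ and $\mathcal C$ in place of their closures.*

*(i) The convergence to $F(\cdot|D)$ holds from every initial value for which the distributions of $\Phi^{(n)}$, $n\ge0$, are tight in $\Omega$.*

*(ii) In general the adaptive IMS need not be ergodic, even if $p=1$ and the proposal density is continuous and positive on all of $\Theta^2\times\Xi\times\mathcal C$.*

**Proof.** See Appendix C. □

## 6. Conclusions

We proved the convergence theorem of the adaptive IMS directly, for a compact support and with the regularity conditions holding up to the boundary of the parameter sets. The null model gives a contraction that does not involve the Metropolis step, and one recursion absorbs the effect of adaptation.

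The contraction constant is exponentially small in $p$, as is the original minorization constant, so the proof says little about practical mixing times. Unbounded supports, and Gaussian proposals with $\inf\mathcal C=0$, are covered neither by Theorem 1 nor by the original proof.

## Appendix A. Ergodicity

For probability measures, let $\|\rho-\rho'\|=\sup_A|\rho(A)-\rho'(A)|$, where $A$ ranges over the Borel sets. Applying the same Markov kernel to both measures does not increase this distance. Put

$$
T_n=\sup_B\bigl|\Pr\{(\theta^{(n)},\gamma^{(n)})\in B\}-F(B|D)\bigr|.
$$

The adaptive IMS is ergodic if $T_n\to0$ for every initial value $(\beta^{(0)},\gamma^{(0)},\Phi^{(0)})\in\Theta\times\Gamma\times\Omega$.

## Appendix B. Proof of Theorem 1

Since $g_\lambda(\beta,\mathbf 0)$ is proportional to $\prod_jf_{\lambda_j}(\beta_j)$, the set $S$ is the product of the sets $\{f_{\lambda_j}>0\}$. Thus Step 2 stays in $S$, Step 3 rejects every proposal outside $S_\gamma$, and the chain never leaves $\mathcal X=S\times\Gamma$. We assume $X^{(0)}\in\mathcal X$ until the last paragraph. Define the pseudometric

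$$
d(\Phi,\Phi')=\sup_{x\in\mathcal X}\|P_\Phi(x,\cdot)-P_{\Phi'}(x,\cdot)\|\le1 .
$$

We prove the following two properties and then deduce the theorem.

**(a) Contraction.** There is $\varepsilon\in(0,1)$ such that $\|\rho P_\Phi-\pi_\lambda\|\le(1-\varepsilon)\|\rho-\pi_\lambda\|$ for all $\Phi\in\Omega$ and all probability measures $\rho$ on $\mathcal X$.

**(b) Diminishing adaptation.** $E\,d(\Phi^{(n+1)},\Phi^{(n)})\to0$.

*Proof of (a).* By (s1), there are constants with $0<d_2\le g_\lambda(x)\le d_1$ on $\Lambda\times\mathcal X$. Let $x^{j0}$ and $x^{j1}$ denote $x$ with $\gamma_j$ set to 0 and 1. The $j$-th update of Step 1 returns zero with probability

$$
r_{j,\lambda}(x)=\frac{g_\lambda(x^{j0})}{g_\lambda(x^{j0})+g_\lambda(x^{j1})}\ge\frac{d_2}{2d_1}.
$$

So Step 1 ends in the null model with probability at least $\varepsilon=(d_2/(2d_1))^p$. In that case Step 2 redraws all of $\beta$ and Step 3 is skipped. The new state then has distribution $\nu_\lambda=\pi_\lambda(\cdot\,|\,\gamma=\mathbf 0)$, whatever the old state was. Hence $P_\Phi=\varepsilon\nu_\lambda+(1-\varepsilon)R_\Phi$ for a Markov kernel $R_\Phi$, and

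$$
\rho P_\Phi-\pi_\lambda=(\rho-\pi_\lambda)P_\Phi=(1-\varepsilon)(\rho-\pi_\lambda)R_\Phi .
$$

This gives (a).

*Proof of (b).* Fix a sample path. If $\gamma_i^{(n+1)}\gamma_j^{(n+1)}=1$ infinitely often, both $a_i^{(n)}$ and $a_j^{(n)}$ tend to infinity. Otherwise this product is eventually zero. In both cases $\gamma_i^{(n+1)}\gamma_j^{(n+1)}u(a_i^{(n)},a_j^{(n)})\to0$. Likewise $\gamma_j^{(n+1)}h(a_j^{(n)})\to0$, and $s(n)\to0$. The other factors in Eq. (2) are bounded because $S$ and $\Omega$ are bounded. Therefore $|\Phi^{(n+1)}-\Phi^{(n)}|\to0$ almost surely.

Next, change $\Phi$ to $\Phi'$ in the $p+2$ updates of an iteration, one update at a time. The triangle inequality gives

$$
d(\Phi,\Phi')\le\sum_{j=1}^p\sup_{x\in\mathcal X}|r_{j,\lambda}(x)-r_{j,\lambda'}(x)|+\|\nu_\lambda-\nu_{\lambda'}\|+\sup_{\gamma\ne\mathbf 0,\;b\in S_\gamma}\int_{S_\gamma}\bigl|q^\gamma_{\Sigma,c}(b,b')-q^\gamma_{\Sigma',c'}(b,b')\bigr|\,db'.
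$$

For the second term, note that Step 2 amounts to drawing from $\nu_\lambda$ and copying the excluded coordinates. For the third term, note that Step 3 moves $x$ into a set $A$ with probability

$$
\mathbf 1_A(x)+\int_{S_\gamma}q^\gamma_{\Sigma,c}(b,b')\,\kappa_\gamma(b,b')\{\mathbf 1_A(x')-\mathbf 1_A(x)\}\,db',
$$

where $x'$ is the proposed state and only $q$ depends on $\Phi$.

By (s1) and (s2), the functions $r_{j,\lambda}$ and $q^\gamma_{\Sigma,c}$ and the density $g_\lambda(\beta,\mathbf 0)/F(\gamma=\mathbf 0|D)$ of $\nu_\lambda$ are jointly continuous on compact sets. They are therefore uniformly continuous. Since $S$ and $S_\gamma$ have finite volume, $d(\Phi,\Phi')\to0$ uniformly as $|\Phi-\Phi'|\to0$. In particular $d$ is continuous, and (b) follows by bounded convergence.

*Conclusion.* Fix $m$ and condition on the history up to time $m$. Write $E_m$ for the conditional expectation and $\rho_n$ for the conditional distribution of $X^{(n)}$, $n\ge m$. For every Borel set $A$,

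$$
\bigl|\rho_{n+1}(A)-\rho_nP_{\Phi^{(m)}}(A)\bigr|=\bigl|E_m\bigl[P_{\Phi^{(n)}}(X^{(n)},A)-P_{\Phi^{(m)}}(X^{(n)},A)\bigr]\bigr|\le E_m\,d(\Phi^{(n)},\Phi^{(m)}).
$$

Together with (a), this shows that $\Delta_n=\|\rho_n-\pi_{\lambda^{(m)}}\|$ satisfies

$$
\Delta_{n+1}\le(1-\varepsilon)\Delta_n+E_m\,d(\Phi^{(n)},\Phi^{(m)}),\qquad \Delta_m\le1. \tag{B.1}
$$

Under $\pi_{\lambda^{(m)}}$ the pair $(\theta,\gamma)$ has distribution $F(\cdot|D)$. So the conditional probability of $\{(\theta^{(n)},\gamma^{(n)})\in B\}$ is within $\Delta_n$ of $F(B|D)$ for every $B$. Iterating Eq. (B.1) $k$ times and averaging over the history, we obtain

$$
T_{m+k}\le(1-\varepsilon)^k+\sum_{i=0}^{k-1}E\,d(\Phi^{(m+i)},\Phi^{(m)}). \tag{B.2}
$$

For fixed $k$, the sum tends to zero as $m\to\infty$, by (b) and the triangle inequality. Thus $\limsup_nT_n\le(1-\varepsilon)^k$ for every $k$, and $T_n\to0$.

If $X^{(0)}\notin\mathcal X$, the proof of (b) applies from the almost surely finite entrance time into $\mathcal X$, and Eq. (B.1) holds on the event $\{X^{(m)}\in\mathcal X\}$. Eq. (B.2) gains only the term $\Pr\{X^{(m)}\notin\mathcal X\}$, which tends to zero. □

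## Appendix C. Proof of Proposition 2

**(i)** Let $K\subset\Omega$ be compact. The arguments of Appendix B give (a) for $\Phi\in K$ with a constant $\varepsilon_K>0$. They also show that $d$ is uniformly small on nearby pairs in $K$. The parameter steps still tend to zero, so tightness gives (b).

The recursion uses (a) only at $\Phi^{(m)}$. Hence Eq. (B.2) holds with $(1-\varepsilon_K)^k+\Pr\{\Phi^{(m)}\notin K\}$ in place of $(1-\varepsilon)^k$, and a start outside $\mathcal X$ is handled as before. Let $m\to\infty$, then let $k\to\infty$, and finally enlarge $K$.

**(ii)** Let $p=1$, $\Theta=\mathbb R$ and $S=[-1,1]$. Take a constant likelihood, prior inclusion probability $1/2$ and the uniform coefficient prior on $S$. Let $\varsigma=\varsigma'=1/5$, $\mathcal U=[-1/10,0)$ and $\mathcal C=(50,51]$.

The pseudo-prior is

$$
f_\mu(b)=\tfrac{15}{4}\mu^2+\tfrac34(1-b^2)\bigl(1+5\mu b-\tfrac{15}{2}\mu^2\bigr),\qquad b\in S.
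$$

It is continuous and positive on $\mathcal U\times S$. Direct integration shows that it has total mass one, mean $\mu$ and variance $1/5$.

The proposal is a random walk with increment density $(c-50)\varphi+(51-c)\psi$. Here $\varphi$ is the $N(0,51/5)$ density, and $\psi$ is a continuous even density with variance 10 that vanishes on $[-2,2]$. This proposal is symmetric, continuous and positive, and its variance is $c/5=c\Sigma$.

Take $h(a)=(a+10)^{-2}$, $u(a,a')=1/(aa')$, $s(n)=2^{-n}$ and $\alpha=1/2$. Inadmissible updates of $\mu$, $\Sigma$ and $c$ are discarded separately. Start from $\beta=\gamma=1$, $\mu=-1/10$ and $c=51$. As long as $\gamma$ remains one and all proposals are rejected, induction in Eq. (2) gives

$$
\beta^{(n)}=1,\qquad \mu^{(n)}=-\frac1{n+10},\qquad c^{(n)}=50+2^{-n}.
$$

From this state, Step 1 sets $\gamma=0$ with probability at most $2f_{\mu^{(n)}}(1)=\frac{15}{2}(n+10)^{-2}$. The proposal in Step 3 falls in $S$ with probability at most $(c^{(n)}-50)/2=2^{-n-1}$. Consequently,

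$$
\Pr\{\theta^{(n)}=1\text{ for all }n\}\ge\prod_{n=0}^\infty\Bigl(1-\frac{15}{2(n+10)^2}\Bigr)\bigl(1-2^{-n-1}\bigr)>0 .
$$

Since $F(\theta=1|D)=0$, the sequence $T_n$ does not tend to zero. □
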